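# THE CONVERGENCE FACTOR OF THE RESTARTED BLOCK LANCZOS METHOD FOR MATRIX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the restarted Lanczos approximation of $f(A)B$, where $A$ is Hermitian, $B$ has $p\ge1$ columns, and $f$ is analytic near the spectral interval of $A$. The restart length is arbitrary. We assume exact arithmetic and no loss of rank in the first cycle. We show that the Ritz values are asymptotically of period two and that the characteristic polynomial of the matrix describing two successive cycles converges. Its limit defines a family of level curves, which are lemniscates if $p=1$, and yields a bound for the asymptotic convergence factor. The bound is attained for every $f$ if $p=1$, and for every meromorphic $f$ if $p$ is arbitrary. For entire functions of finite positive order and type we determine the superlinear rate. This extends and sharpens a theorem of Afanasjew, Eiermann, Ernst, and Güttel for one vector and restart length one.

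**Key words.** Matrix function, restarted Krylov subspace method, block Lanczos method, Ritz values, matrix polynomials, asymptotic convergence factor

**AMS subject classifications.** 65F60, 65F10, 30E10

**1. Introduction.** Let $A\in\mathbb C^{n\times n}$ be Hermitian, let $B\in\mathbb C^{n\times p}$, and let $f$ be analytic in a neighborhood of the spectral interval $J:=[\lambda_{\min},\lambda_{\max}]$ of $A$. When storage is limited, the Lanczos approximation of $f(A)B$ is restarted after every $m$ steps. This was proposed for a single vector by Eiermann and Ernst [6] and for blocks by Frommer, Lund, and Szyld [10, 11]. We write $F_k$ for the approximation after $k$ cycles and set $\varepsilon_k:=\|f(A)B-F_k\|$, where $\|\cdot\|$ is the spectral norm.

Afanasjew, Eiermann, Ernst, and Güttel [1] analyzed the case $m=p=1$. Building on Akaike [2], they showed that the Ritz values alternate asymptotically between two points $\rho_1,\rho_2$. Their main result [1, Theorem 5.3] is

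$$\limsup_{k\to\infty}\varepsilon_k^{1/k}\le\frac{\delta_A}{\delta_f},\qquad\text{and}\qquad \limsup_{k\to\infty}k\,\varepsilon_k^{1/k}\le\delta_A|\tau|e\quad\text{for } f(z)=e^{\tau z}. \tag{1.1}$$

Here $\delta_A$ is the maximum of $|(z-\rho_1)(z-\rho_2)|^{1/2}$ on the spectrum, and $\delta_f$ is the largest level of this function below which $f$ is analytic. Two questions arise:

1. What takes the place of these lemniscates for general $m$ and $p$?
2. Is the resulting bound the true rate of convergence?

For $p=1$ the restart vectors are those of the optimum gradient method studied by Forsythe [8]; see also [7]. Colbrook, Stepaniants, and Townsend [4] recently showed that for $m\ge4$ these vectors need not approach a two-cycle. The restart polynomials nevertheless converge along the even and the odd cycles. This is due to Zhuk [13]; see [4, Lemma 2.1] for a short proof. Together with Walsh's interpolation theory [12, Chapter III], it leads to a lemniscate bound for $p=1$ and all $m$, which we do not regard as new. For positive definite $A$ and Stieltjes functions, upper bounds in terms of $J$ are known for all $m$, both for vectors [9] and for blocks [10]. We know of no limit theorem for the Ritz values when $p>1$, nor of a result giving the actual convergence factor of the block method.

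After describing the method in Section 2, we answer the first question in Section 3. For $p>1$ the restart polynomials have matrix coefficients, and the proof in [4], which uses commutativity, does not carry over. We use instead that the method is invariant under shifts of $A$. Every real shift outside $J$ gives an inner product in which the principal angles between successive restart blocks are monotone. These monotone quantities determine a limiting algebraic curve, without requiring convergence of the blocks or of the polynomials.

Section 4 contains the estimates for matrix products needed to pass from this curve to the error. In Section 5 we prove our main result, Theorem 5.1. It extends both parts of (1.1) to all $m$ and $p$, provided the first cycle loses no rank. The second part becomes an equality. So does the first if $p=1$, if $f$ is meromorphic, or if $f$ has a dominant singularity of a suitable kind. Finally, Section 6 shows that for $p>1$ the Ritz values do not determine the rate, and gives bounds depending only on $J$.

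**2. The restarted block Lanczos method.** Throughout, we assume that

$$[B,\ AB,\ \dots,\ A^mB]\ \text{ has full column rank.} \tag{2.1}$$

For $p=1$ this says that the method does not terminate in its first cycle. Multiplying $B$ from the right by a nonsingular matrix does the same to all errors, so we may assume that $V_1:=B$ has orthonormal columns.

In cycle $k$, let $\mathcal K_k$ be the range of $[V_k,\dots,A^{m-1}V_k]$. The component of $A^mV_k$ orthogonal to $\mathcal K_k$ is factored as $V_{k+1}\Sigma_k$ with $V_{k+1}^HV_{k+1}=I$ and $\Sigma_k\in\mathbb C^{p\times p}$. Thus

$$V_{k+1}^HA^jV_k=0\quad(0\le j<m),\qquad V_{k+1}^HA^mV_k=\Sigma_k. \tag{2.2}$$

Since $A$ is Hermitian, (2.2) also gives $V_k\perp\mathcal K_{k+1}$.

LEMMA 2.1. *For every $k$, the matrix $W_k:=[V_k,\dots,A^mV_k]$ has full column rank, $\Sigma_k$ is nonsingular, and*

$$|\det(W_{k+1}^HW_k)|=|\det\Sigma_k|^{m+1},\qquad \Sigma_k^H=(V_k^HV_{k+2})\,\Sigma_{k+1}. \tag{2.3}$$

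*Proof.* If $W_k$ has full rank, then $\Sigma_k$ is nonsingular. By (2.2), $W_{k+1}^HW_k$ is block anti-triangular with $\Sigma_k$ on its antidiagonal. This gives the first identity and the full rank of $W_{k+1}$. Since $V_k\perp\mathcal K_{k+1}$, we have $V_k^HV_{k+2}\Sigma_{k+1}=V_k^HA^mV_{k+1}=\Sigma_k^H$. □

Each $V_{k+2}$ is determined up to a unitary right factor, which affects neither the subspaces nor the approximations. Using the polar decomposition, we choose it so that $V_k^HV_{k+2}$ is Hermitian positive definite.

For a polynomial $Q(z)=\sum_jz^jC_j$ with $p\times p$ coefficients, put $Q(A)\circ V:=\sum_jA^jVC_j$. There is a unique $P_k(z)=\sum_{j=0}^mz^jP_{k,j}$ with

$$P_k(A)\circ V_k=V_{k+1},$$

and $P_{k,m}=\Sigma_k^{-1}$. In the basis $[V_k,\dots,A^{m-1}V_k]$, the compression of $A$ to $\mathcal K_k$ is the block companion matrix of $P_k\Sigma_k$. Hence the zeros of $q_k:=\det(P_k\Sigma_k)$ are the $mp$ Ritz values of cycle $k$, and they lie in $J$.

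The polynomial $Y_k(z):=\sum_j(zI-A)^{-1}(z^jI-A^j)V_kP_{k,j}$ has its columns in $\mathcal K_k$ and satisfies

$$Y_k(z)=(zI-A)^{-1}\big(V_kP_k(z)-V_{k+1}\big). \tag{2.4}$$

Therefore $Y_k(z)P_k(z)^{-1}$ is the Galerkin approximation from $\mathcal K_k$ to the solution of $(zI-A)X=V_k$, with residual $V_{k+1}P_k(z)^{-1}$. With

$$\Pi_k:=P_1P_2\cdots P_k,\qquad \Pi_0:=I,$$

the restarted approximation to $(zI-A)^{-1}B$ is $\sum_{j\le k}Y_j(z)\Pi_j(z)^{-1}$, and its residual is $V_{k+1}\Pi_k(z)^{-1}$.

We say that a system $\Gamma$ of closed curves *surrounds* a compact set $K$ in an open set $\Omega$ if $\Gamma\subset\Omega\setminus K$ and its winding number is one on $K$ and zero outside $\Omega$. If $f$ is analytic in $\Omega$ and $\Gamma$ surrounds $J$ in $\Omega$, the restarted block Lanczos approximation (the classical variant of [10]) is

$$F_k:=\frac1{2\pi i}\int_\Gamma f(\zeta)\sum_{j=1}^kY_j(\zeta)\Pi_j(\zeta)^{-1}\,d\zeta,\qquad F_0=0.$$

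Consequently,

$$f(A)B-F_k=\frac1{2\pi i}\int_\Gamma f(\zeta)(\zeta I-A)^{-1}V_{k+1}\Pi_k(\zeta)^{-1}\,d\zeta. \tag{2.5}$$

The following Newton expansion expresses the interpolation property of the method; cf. [6, 11]. For $p=1$ it shows that $F_k$ is the approximation considered in [1, 6].

LEMMA 2.2. *Let $z\in\Omega$, let $\Gamma$ surround $J\cup\{z\}$ in $\Omega$, and set*

$$E_k(z):=\frac1{2\pi i}\int_\Gamma\frac{f(\zeta)}{\zeta-z}\,\Pi_k(\zeta)^{-1}d\zeta .$$

*There are matrix polynomials $Q_k$ of degree less than $m$, depending on $f$ only through its values near $J$, such that*

$$f(z)I=\sum_{j=1}^k\Pi_{j-1}(z)Q_j(z)+\Pi_k(z)E_k(z),\qquad F_k-F_{k-1}=Q_k(A)\circ V_k.$$

*Proof.* Since $\Pi_{k-1}^{-1}=P_k\Pi_k^{-1}$, we have

$$Q_k(z):=E_{k-1}(z)-P_k(z)E_k(z)=\frac1{2\pi i}\int_\Gamma f(\zeta)\frac{P_k(\zeta)-P_k(z)}{\zeta-z}\,\Pi_k(\zeta)^{-1}d\zeta.$$

This is a polynomial of degree less than $m$, and $\Gamma$ may be contracted towards $J$. The first identity follows by induction from $E_0(z)=f(z)I$, and the second from the definition of $Y_k$. □

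**3. Asymptotics of the restart polynomials.** Two successive cycles are described by the product $P_kP_{k+1}$. We show that its eigenvalues settle down.

THEOREM 3.1. *Let $A$ be Hermitian and assume (2.1).*

1. *The singular values of $\Sigma_k$ are nondecreasing in $k$ and converge to numbers $\sigma:=\sigma_1\ge\dots\ge\sigma_p>0$.*
2. *The polynomials $\chi_k(z,\nu):=\det\big(\nu I-P_k(z)P_{k+1}(z)\big)$ converge coefficientwise to a polynomial $\chi(z,\nu)$.*
3. *The Ritz values of the odd cycles converge, and so do those of the even cycles. Together, the limits $\rho_1,\dots,\rho_{2mp}\in J$ are the zeros of $\chi(\cdot,0)$.*

For $p=1$ this is known [4, 8, 13]. The proof rests on three lemmas. We measure a matrix polynomial by the norm of its stacked coefficients.

LEMMA 3.2. *Assertion 1 holds, and $V_{k+2}-V_k\to0$. There is a constant $C$ such that*

$$\|Q\|\le C\,\|Q(A)\circ V_k\| \tag{3.1}$$

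*for all $k$ and all matrix polynomials $Q$ of degree at most $m$. The $P_k$ are bounded, and $P_{k+2}-P_k\to0$.*

*Proof.* Assertion 1 follows from (2.3), since $\|V_k^HV_{k+2}\|\le1$ and $\|\Sigma_k\|\le\|A\|^m$. The eigenvalues of $V_k^HV_{k+2}$ lie in $(0,1]$, and their product $|\det\Sigma_k|/|\det\Sigma_{k+1}|$ tends to one. Hence $V_k^HV_{k+2}\to I$, and $\|V_{k+2}-V_k\|^2=2\|I-V_k^HV_{k+2}\|\to0$.

The matrices $W_{k+1}^HW_k$ are bounded, and by (2.3) their determinants are bounded away from zero. Thus $W_k$ has the uniformly bounded left inverse $(W_{k+1}^HW_k)^{-1}W_{k+1}^H$, which proves (3.1). The last two claims follow by applying (3.1) to $P_k(A)\circ V_k=V_{k+1}$ and to

$$(P_{k+2}-P_k)(A)\circ V_k=V_{k+3}-V_{k+1}+P_{k+2}(A)\circ(V_k-V_{k+2}).\qquad\square$$

For $z\notin J$ we put $G_{ij}:=V_i^H(zI-A)^{-1}V_j$ and $G_k:=G_{kk}$. The set $z-J$ lies in an open half-plane whose boundary passes through the origin. Therefore the field of values of $(zI-A)^{-1}$ has a distance $d(z)>0$ from the origin, locally uniformly in $z$, and $\|G_k^{-1}\|\le1/d(z)$.

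LEMMA 3.3. *For $z\notin J$ we have*

$$P_k(z)^{-1}=G_{k+1}^{-1}G_{k+1,k},\qquad G_{k,k+1}=G_{k,k+2}\,G_{k+2}^{-1}\,G_{k+2,k+1}. \tag{3.2}$$

*In particular, the $P_k^{-1}$ are uniformly bounded on compact subsets of $\mathbb C\setminus J$. Moreover, as $k\to\infty$,*

$$\big(P_k(z)P_{k+1}(z)\big)^{-1}=M_k+o(1),\qquad M_k:=G_k^{-1}G_{k,k+1}G_{k+1}^{-1}G_{k+1,k}. \tag{3.3}$$

*Proof.* Multiplying (2.4) by $V_{k+1}^H$ gives $G_{k+1,k}P_k=G_{k+1}$, the first identity. Multiplying (2.4), with $k+1$ in place of $k$, by $V_k^H$ gives $G_{k,k+1}P_{k+1}=G_{k,k+2}$, and hence the second. Finally, (3.3) follows from the first identity and $V_{k+2}-V_k\to0$. □

The next lemma is a block version of Forsythe's observation [8] that the error reduction per cycle is monotone. What matters here is that it holds for all real shifts outside $J$ simultaneously.

LEMMA 3.4. *For each $z\in\mathbb R\setminus J$ there are numbers $c_1(z),\dots,c_p(z)\in(0,1]$ such that*

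$$\chi_k(z,\nu)\to\prod_{j=1}^p\big(\nu-c_j(z)^{-2}\big).$$

*Proof.* Let $z>\lambda_{\max}$. The matrices $U_k:=(zI-A)^{-1/2}V_kG_k^{-1/2}$ have orthonormal columns. Set

$$Z_k:=U_{k+1}^HU_k=G_{k+1}^{-1/2}G_{k+1,k}G_k^{-1/2}.$$

By (3.2), $Z_k$ is nonsingular and

$$Z_k^H=(U_k^HU_{k+2})\,Z_{k+1}.$$

Since $\|U_k^HU_{k+2}\|\le1$, each singular value of $Z_k$ is nondecreasing in $k$, and it converges to some $c_j(z)\in(0,1]$. The matrices $M_k=G_k^{-1/2}Z_k^HZ_kG_k^{1/2}$ are bounded, and their eigenvalues tend to the $c_j(z)^2$. By (3.3), so do the eigenvalues of $(P_kP_{k+1})^{-1}$.

For $z<\lambda_{\min}$ we use $A-zI$ instead. This changes the sign of all $G_{ij}$ and leaves (3.2) and $M_k$ unchanged. □

*Proof of Theorem 3.1.* The coefficients of $\chi_k$ with respect to $\nu$ are polynomials in $z$ of degree at most $2mp$. By Lemma 3.4 they converge at infinitely many points, which proves assertion 2.

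By (2.3) and Lemma 3.2, the leading coefficient of $P_kP_{k+1}$ is

$$(\Sigma_{k+1}\Sigma_k)^{-1}=(\Sigma_k^H\Sigma_k)^{-1}+o(1). \tag{3.4}$$

Hence $q_kq_{k+1}$ converges to the monic multiple $q$ of $\chi(\cdot,0)$. By (2.2) and Lemma 3.2, we also have $\Sigma_{k+2}-\Sigma_k\to0$ and thus $q_{k+2}-q_k\to0$. Every accumulation point of the bounded sequence $\{q_{2k}\}$ is one of the finitely many monic divisors of $q$. Since its increments tend to zero, the sequence converges. The same argument applies to $\{q_{2k+1}\}$. □

We call the $\rho_j$ the *foci* and define

$$\psi(z):=\max\{|\nu|^{-1/2}:\chi(z,\nu)=0\}\in(0,\infty]. \tag{3.5}$$

Let $r(z)$ denote the number of roots of $\chi(z,\cdot)$ of smallest modulus, counted with multiplicity. For $p=1$ we have $r\equiv1$ and

$$\psi(z)=\sigma\,\big|(z-\rho_1)\cdots(z-\rho_{2m})\big|^{-1/2}, \tag{3.6}$$

so that the level curves of $\psi$ are lemniscates.

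LEMMA 3.5. *The function $\psi:\mathbb C\to(0,\infty]$ is continuous, is infinite precisely at the foci, and satisfies $\psi(z)\sim\sigma|z|^{-m}$ as $z\to\infty$. For $t>0$, the set $D_t:=\{\psi>t\}$ has boundary $\{\psi=t\}$, and each of its components contains a focus.*

*Proof.* The first two claims hold because $\chi$ is monic in $\nu$. By (3.4), the roots of $\chi(z,\cdot)$ behave like $z^{2m}\sigma_j^{-2}$ as $z\to\infty$, which gives the third.

As a polynomial in $z$, $\chi$ has a nonzero leading coefficient independent of $\nu$, so its zeros depend continuously on $\nu$. Let $\psi(\zeta)<\infty$ and let $\nu_0$ be a root of $\chi(\zeta,\cdot)$ of smallest modulus. For small $\eta>0$, the polynomial $\chi(\cdot,(1-\eta)\nu_0)$ has a zero $z$ near $\zeta$, and $\psi(z)>\psi(\zeta)$. Thus $\psi$ has no finite local maximum. As $D_t$ is bounded, the remaining claims follow. □

**4. Products of slowly varying matrices.** The factors of $\Pi_k$ do not commute, and for $p>1$ we do not know that they converge along the even and odd cycles. Slow variation is enough, however. The following lemma is a discrete, parameter-dependent form of a classical result on exponential dichotomies; cf. Coppel [5]. In this section and the next, $x$ denotes a row vector.

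LEMMA 4.1. *Let $N_1,N_2,\dots$ be $p\times p$ matrix functions that are analytic and, together with their inverses, uniformly bounded near $z_0$. Suppose that $N_{k+1}(z_0)-N_k(z_0)\to0$. Suppose also that the characteristic polynomials of $N_k(z_0)$ converge to a polynomial with no zero on the unit circle and $r$ zeros inside it.*

*Then there are a disc $\Delta$ about $z_0$, a constant $C$, and projections $\Phi(z)$ of rank $r$, analytic in $\Delta$, such that for $z\in\Delta$:*

1. *The sequence $xN_1(z)\cdots N_k(z)$ is bounded if and only if $x\Phi(z)=x$, and its norm is then at most $C\|x\|$.*
2. *If $r=0$, then $\|(N_1(z)\cdots N_k(z))^{-1}\|\le C$ for all $k$.*

*Proof.* It suffices to treat products starting at some index $k_0$, since we can afterwards conjugate $\Phi$ with the omitted factors. Put $S_j:=N_j(z_0)$. For large $j$, the matrix $S_j$ has $r$ eigenvalues in the unit disc, and its resolvent is bounded, uniformly in $j$, on an annulus $\beta\le|\nu|\le1/\beta$ with $\beta<1$. Hence the matrices

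$$g_j(l):=\frac1{2\pi i}\int_{|\nu|=1}\nu^{l-1}(\nu I-S_j)^{-1}d\nu,\qquad l\in\mathbb Z,$$

satisfy $\|g_j(l)\|\le C_0\beta^{|l|}$. They commute with $S_j$ and obey $g_j(l+1)-S_jg_j(l)=\delta_{l0}I$.

Given $\eta>0$, choose $k_0$ and $\Delta$ such that these facts, as well as $\|S_{j+1}-S_j\|\le\eta$ and $\|N_j(z)-S_j\|\le\eta$, hold for $j\ge k_0$ and $z\in\Delta$. For all integers $j<k_0$, redefine $N_j(z):=S_j:=S_{k_0}$. Then $\|N_k(z)-S_j\|\le\eta(1+|k-j|)$ for all $j,k\in\mathbb Z$.

On the space of bounded two-sided sequences of row vectors, define

$$(\mathcal Lu)_k:=u_{k+1}-u_kN_k(z),\quad(\mathcal Gu)_k:=\sum_ju_jg_j(k-j),\quad(\mathcal G'u)_k:=\sum_ju_jg_k(k-j).$$

The recurrence for $g_j$ gives

$$(\mathcal L\mathcal Gu)_k=u_k+\sum_ju_jg_j(k-j)\big(S_j-N_k(z)\big),$$

$$(\mathcal G'\mathcal Lu)_k=u_k+\sum_ju_j\big(S_k-N_j(z)\big)g_k(k-j).$$

Both sums are bounded by $C_1\eta\|u\|_\infty$, where $C_1$ depends only on $C_0$ and $\beta$. For small $\eta$, therefore, $\mathcal L$ is invertible and $\|\mathcal L^{-1}-\mathcal G\|=O(\eta)$ uniformly in $\Delta$. Like $\mathcal L$, the inverse is analytic in $z$.

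Let $\hat x$ be the sequence with entry $x$ at position $k_0-1$ and zeros elsewhere, and define $x\Phi(z):=(\mathcal L^{-1}\hat x)_{k_0}$. The sequence $\mathcal L^{-1}\hat x$ solves $u_{k+1}=u_kN_k(z)$ for $k\ge k_0$, so $x\Phi(z)$ has a bounded orbit. Conversely, let $u$ be a bounded orbit with $u_{k_0}=x$, extended by zero for $k<k_0$. Then $\mathcal Lu=\hat x$, whence $x\Phi(z)=x$ and $\|u\|_\infty\le\|\mathcal L^{-1}\|\,\|x\|$.

Thus $\Phi(z)$ is a projection with property 1. It differs by $O(\eta)$ from the spectral projection $g_{k_0}(1)$, which has rank $r$. Projections at distance less than one have equal rank.

Now let $r=0$ and $l\ge k_0$. Let $u_k$, $k\le l$, solve the recurrence with $u_{k_0}=x$, and put $u_k:=0$ for $k>l$. This sequence is bounded because all eigenvalues of $S_{k_0}$ lie outside the unit circle. The only possible nonzero entry of $\mathcal Lu$ is $-xN_{k_0}\cdots N_l$. Hence $\|x\|\le\|\mathcal L^{-1}\|\,\|xN_{k_0}\cdots N_l\|$, which proves property 2. □

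COROLLARY 4.2. *Let $t>0$. The following statements hold with constants $C$ independent of $k$ and $z$.*

1. *Let $\zeta\notin J$, and let $\chi(\zeta,\cdot)$ have no root of modulus $t^{-2}$ and $r$ roots of smaller modulus. In a disc about $\zeta$ there are analytic projections $\Phi(z)$ of rank $r$ such that $x\Pi_k(z)=O(t^{-k})$ if and only if $x\Phi(z)=x$. In that case $\|x\Pi_k(z)\|\le Ct^{-k}\|x\|$.*
2. *If $z\notin J$ and $t<\psi(z)$, then $x\Pi_k(z)=O(t^{-k})$ for some $x\ne0$.*
3. *If $\psi<t$ on a compact set $K\subset\mathbb C\setminus J$, then $\|\Pi_k(z)^{-1}\|\le Ct^k$ on $K$.*
4. *If $t>\sigma$, then $\|\Pi_k(z)^{-1}\|\le Ct^k|z|^{-mk}$ for all large $|z|$. If $t<\sigma$, then for every $z$ of large modulus there is an $x\ne0$ with $\|x\Pi_k(z)\|\le Ct^{-k}|z|^{mk}\|x\|$.*

*Proof.* For 1–3, apply Lemma 4.1 to $N_k:=t^2P_{2k-1}P_{2k}$. Its hypotheses hold by Theorem 3.1 and Lemmas 3.2 and 3.3, and an additional factor $P_{2k+1}$ only changes the constants. In 2 we increase $t$ slightly, if necessary, to avoid the moduli of the roots. In 3 we cover $K$ by finitely many discs.

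For 4, regard $t^2z^{-2m}P_{2k-1}(z)P_{2k}(z)$ as a function of $1/z$ near the origin. By (3.4), its eigenvalues at the origin tend to $t^2\sigma_j^{-2}$, and we argue in the same way. □

Parts 2 and 3 give $\|\Pi_k(z)^{-1}\|^{1/k}\to\psi(z)$ for $z\notin J$. Thus $\psi(z)$ is the exact convergence factor of the restarted method for $(zI-A)X=B$.

**5. The rate of convergence.** Let $K_t:=J\cup\{\psi\ge t\}$. We call $t>0$ *admissible* if some function analytic on an open set containing $K_t$ agrees with $f$ near $J$. By Lemma 3.5, all large $t$ are admissible. We define

$$\theta_f:=\inf\{t>0: t\text{ is admissible}\},\qquad D:=D_{\theta_f}, \tag{5.1}$$

where $D_0=\mathbb C$. Every component of $D_t$ contains a focus, so the continuations belonging to the various $t>\theta_f$ define a single analytic function on $D$. We again denote it by $f$.

THEOREM 5.1. *Let $A$ be Hermitian, let $m,p\ge1$, and assume (2.1). If $f$ is analytic in a neighborhood of $J$, then*

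$$\limsup_{k\to\infty}\|f(A)B-F_k\|^{1/k}\le\theta_f. \tag{5.2}$$

*Equality holds in each of the following cases:*

(a) *$p=1$.*

(b) *$f$ is meromorphic in $\mathbb C$. Then $\theta_f$ is the maximum of $\psi$ over the poles of $f$, or zero if there are none.*

(c) *There is a point $\zeta\in\partial D\setminus J$ such that, for no disc $\Delta$ about $\zeta$, the function $f$ satisfies on $\Delta\cap D$ an equation $f^r+a_1f^{r-1}+\dots+a_r=0$ with $r=r(\zeta)$ and coefficients analytic in $\Delta$.*

*If $f$ is entire of order $\omega\in(0,\infty)$ and type $T\in(0,\infty)$, then, for every $p$,*

$$\limsup_{k\to\infty}\,(mk)^{1/\omega}\,\|f(A)B-F_k\|^{1/(mk)}=(e\omega T)^{1/\omega}\sigma^{1/m}. \tag{5.3}$$

*For $f(z)=e^{\tau z}$, $\tau\ne0$, this holds with $\omega=1$ and $T=|\tau|$.*

Condition (c) is satisfied if $f$ is unbounded in $D$ near $\zeta$. It is also satisfied if $r(\zeta)=1$ and $f$ cannot be continued from $D$ to $\zeta$.

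The lower bounds follow the pattern of the inverse theorems of Bernstein and Walsh [12]: fast convergence forces analytic continuation. For $p>1$ the Newton series may diverge at the points of interest, and we sum it only along selected row vectors.

LEMMA 5.2. *Inequality (5.2) holds. If $z\in D$ and $\limsup_k\|x\Pi_k(z)\|^{1/k}<1/\theta_f$, then*

$$f(z)\,x=\sum_{k=1}^\infty x\,\Pi_{k-1}(z)Q_k(z). \tag{5.4}$$

*Moreover, there is a constant $C$ with*

$$\|Q_k\|\le C(\varepsilon_k+\varepsilon_{k-1}). \tag{5.5}$$

*Proof.* Let $t>\theta_f$, and let $\Gamma$ surround $K_t$ in the domain of the corresponding continuation of $f$. On $\Gamma$ we have $\psi<t$, so $\|\Pi_k^{-1}\|\le Ct^k$ by Corollary 4.2(3). Now (2.5) gives $\varepsilon_k=O(t^k)$, and hence (5.2).

Given $z$ and $x$, choose $t>\theta_f$ with $t<\psi(z)$ and $\limsup_k\|x\Pi_k(z)\|^{1/k}<1/t$. The same estimate gives $E_k(z)=O(t^k)$. Hence $x\Pi_k(z)E_k(z)\to0$, and (5.4) follows from Lemma 2.2. That lemma and (3.1) also give (5.5). □

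*Proof of Theorem 5.1.* Put $\theta:=\limsup_k\varepsilon_k^{1/k}$. To prove equality in (5.2), we suppose that $\theta<\theta_f$ and derive a contradiction.

*Case (a).* Here $P_kP_{k+1}\to q/\sigma^2$ locally uniformly, where $q(z)=\prod_j(z-\rho_j)$. By (3.6), $\limsup_k\max_K|\Pi_k|^{1/k}\le\max_K1/\psi$ for every compact set $K$. In view of (5.5), the series $\sum_k\Pi_{k-1}Q_k$ converges locally uniformly in $D_\theta$ to an analytic function $g$. By (5.4), $g=f$ near every focus.

Let $\Omega\supset J$ be an open rectangle with sides parallel to the axes in which the original $f$ is analytic. Since $q$ has only real zeros, $|q|$ decreases as one moves vertically towards the real axis, and $|q|$ has no positive local minimum on that axis. Every point of $\Omega\cap D_\theta$ can therefore be joined to a focus within this set, and so $g=f$ on $\Omega\cap D_\theta$. Thus $f$ extends to $\Omega\cup D_\theta$, which contains $K_t$ for all $t>\theta$. This contradicts $\theta<\theta_f$.

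*Case (c).* We have $\psi(\zeta)=\theta_f$. Choose $t\in(\theta,\theta_f)$ so close to $\theta_f$ that the only roots of $\chi(\zeta,\cdot)$ of modulus at most $t^{-2}$ are the $r=r(\zeta)$ roots of smallest modulus. Take a disc $\Delta$ disjoint from $J$ and projections $\Phi$ as in Corollary 4.2(1). That statement applies to the rows of $\Phi(z)$. Together with (5.5) and $\theta<t$, it shows that

$$L(z):=\sum_{k=1}^\infty\Phi(z)\Pi_{k-1}(z)Q_k(z)\Phi(z)$$

converges locally uniformly, so $L$ is analytic in all of $\Delta$.

Let $z\in\Delta\cap D$ and $\theta_f<t'<\psi(z)$. By Corollary 4.2(2) there is an $x\ne0$ with $x\Pi_k(z)=O(t'^{-k})$. Since $t'>t$, we have $x\Phi(z)=x$. Since $t'>\theta_f$, formula (5.4) applies and yields

$$xL(z)=f(z)\,x .$$

Because $L=\Phi L\Phi$, we can write $\det(wI-L(z))=w^{p-r}\pi(z,w)$, where $\pi(z,\cdot)$ is the characteristic polynomial of $L(z)$ on the row space of $\Phi(z)$. It is monic of degree $r$, and its coefficients are analytic in $\Delta$. We have shown that $\pi(z,f(z))=0$ on $\Delta\cap D$, contrary to (c).

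*Case (b).* If there are no poles, then $\theta_f=0$ and (5.2) is an equality. Otherwise $\psi$ attains its maximum over the poles at some $\zeta\notin J$, since $\psi$ vanishes at infinity. Every $t>\psi(\zeta)$ is admissible. No $t<\psi(\zeta)$ is admissible, because the component of $D_t$ containing $\zeta$ also contains a focus, so that any continuation agrees there with $f$. Thus $\theta_f=\psi(\zeta)$, and $\zeta\in\partial D$ by Lemma 3.5. Roots of monic equations with bounded coefficients are bounded, so (c) applies.

*Entire functions.* Denote the left-hand side of (5.3) by $\Lambda$. Let $t>\sigma$ and $T'>T$, and take for $\Gamma$ in (2.5) the circle $|\zeta|^\omega=mk/(\omega T')$. For large $k$, Corollary 4.2(4) gives

$$\varepsilon_k\le Ct^k|\zeta|^{-mk}e^{T'|\zeta|^\omega}=Ct^k\Big(\frac{e\omega T'}{mk}\Big)^{mk/\omega}.$$

Hence $\Lambda\le(e\omega T)^{1/\omega}\sigma^{1/m}$.

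Conversely, let $0<t<\sigma$. As $\theta_f=0$, formula (5.4) holds for the vector $x$ of Corollary 4.2(4). With (5.5) we obtain, for large $|z|$,

$$|f(z)|\le C|z|^m\,h(|z|),\qquad h(w):=\sum_{k=0}^\infty\varepsilon_kt^{-k}w^{mk}.$$

A power series $\sum_ja_jw^j$ with $v:=\limsup_jj|a_j|^{\omega/j}<\infty$ is entire, and its maximum modulus $M(y)$ satisfies $\limsup_{y\to\infty}y^{-\omega}\log M(y)=v/(e\omega)$; see [3, Theorem 2.2.10]. For $h$ we have $v=\Lambda^\omega t^{-\omega/m}$. Therefore $e\omega T\le\Lambda^\omega t^{-\omega/m}$, and letting $t\to\sigma$ completes the proof. □

For $m=p=1$, formula (3.6) and the continuation argument in case (a) give $\theta_f=\sigma/\delta_f$. By [1, Theorem 3.3], $\sigma$ is the value of $|(z-\rho_1)(z-\rho_2)|^{1/2}$ at the extreme eigenvalues present in $B$, so $\sigma\le\delta_A$. Hence both estimates in (1.1) become equalities when $\delta_A$ is replaced by $\sigma$.

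The dimension $n$ has played no role. Theorems 3.1 and 5.1 therefore hold, with the same proofs, for a bounded self-adjoint operator on a Hilbert space, $J$ being the convex hull of its spectrum.

COROLLARY 5.3. *Under the assumptions of Theorem 5.1, the method converges if $\theta_f<1$. In cases (a)–(c), the approximations are unbounded if $\theta_f>1$.*

For $\theta_f=1$ both convergence and divergence occur. If $A=\operatorname{diag}(-1,1)$, $B=[1,1]^T/\sqrt2$ and $m=1$, the method sums the Taylor series of $f$ about the origin at the points $\pm1$. It converges for $\sqrt{1+z^2}$ but not for $1/(1+z^2)$. The necessity part of [1, Theorem 5.4] must therefore exclude singularities on the critical lemniscate itself.

**6. Location of the level curves.** For $p=1$ the function $\psi$ is determined by the foci and $\sigma$. This is no longer so for blocks. Let $m=1$, $p=2$, and

$$A=\begin{bmatrix}H_1&I\\I&H_2\end{bmatrix},\quad B=\begin{bmatrix}I\\0\end{bmatrix},\quad H_1=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\quad H_2=\begin{bmatrix}\cos\varphi&\sin\varphi\\\sin\varphi&-\cos\varphi\end{bmatrix}.$$

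Then $\Sigma_k=I$, the $P_k$ alternate between $zI-H_1$ and $zI-H_2$, and the Ritz values are $\pm1$ in every cycle. However,

$$\chi(z,\nu)=\nu^2-2(z^2+\cos\varphi)\,\nu+(z^2-1)^2$$

depends on $\varphi$. For $\varphi=0$ we find $\psi(z)=1/\min|z\pm1|$, whereas $\psi(z)=|z^2-1|^{-1/2}$ for $\varphi=\pi$. If $f$ is rational with its only pole at $1+i/2$, the method diverges with factor $2$ in the first case and converges with factor $2\cdot17^{-1/4}<1$ in the second.

Although $\psi$ depends on the data in this delicate way, it can be bounded in terms of $J$ alone. For $z\notin J$, define $R(z)>1$ by

$$|z-\lambda_{\min}|+|z-\lambda_{\max}|=\tfrac12\big(R+R^{-1}\big)(\lambda_{\max}-\lambda_{\min}).$$

PROPOSITION 6.1. *For $z\notin J$ and $R=R(z)$ we have $\psi(z)\le2/(R^m-R^{-m})$. If $z$ is real, then $\psi(z)\le2/(R^m+R^{-m})$.*

*Proof.* We first show that no root $\nu_j(z)$ of $\chi(z,\cdot)$ lies in $[0,1]$. Zero is excluded because the foci lie in $J$. For $0<c\le1$, the matrix

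$$\begin{bmatrix}G_k&cG_{k,k+1}\\cG_{k+1,k}&G_{k+1}\end{bmatrix}$$

is a convex combination of the compressions of $(zI-A)^{-1}$ by the two orthonormal systems $[V_k,\pm V_{k+1}]$. Its determinant, which equals $\det G_k\det G_{k+1}\det(I-c^2M_k)$, therefore has modulus at least $d(z)^{2p}$. Letting $k\to\infty$ and using (3.3), we obtain $\prod_j(1-c^2/\nu_j(z))\ne0$.

We may thus write $\nu_j=(w_j+2+w_j^{-1})/4$ with unique $w_j$ in the punctured unit disc. The power sums $s_l:=\sum_jw_j^l$ are analytic in $\mathbb C\setminus J$, bounded by $p$, and $O(z^{-2ml})$ at infinity. Schwarz's lemma, applied after mapping the exterior of $J$ onto the unit disc, gives $|s_l|\le pR^{-2ml}$. Hence

$$\max_j|w_j|=\limsup_{l\to\infty}|s_l|^{1/l}\le R^{-2m}.$$

The first bound now follows from $2|\nu_j|^{1/2}=|w_j^{1/2}+w_j^{-1/2}|$. For real $z$, the $\nu_j$ are positive by Lemma 3.4. The $w_j$ are then positive as well, which gives the second bound. □

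By (5.2), the method converges for every $B$ satisfying (2.1) if $f$ is analytic inside the ellipse $R(z)=R$ and $R^m>1+\sqrt2$.

If $f$ is analytic in $\mathbb C$ except on real half-lines disjoint from $J$, the method converges for every $m$ and $p$. The factor is then at most $2/(R^m+R^{-m})$, where $R$ belongs to the endpoint nearest to $J$. For $m=p=1$ this is [1, Corollary 5.5], and for Stieltjes functions it is the factor obtained in [9, 10].

**7. Conclusion.** For Hermitian matrices and a first cycle without loss of rank, we have shown that the Ritz values of the restarted block Lanczos method are asymptotically of period two, whatever the restart length and block size. The convergence factor is governed by a limiting algebraic curve, which for blocks carries more information than the Ritz values. We have determined this factor for all analytic $f$ in the case of one vector, and for meromorphic $f$ and under condition (c) in the block case.

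One case remains open. If $p>1$ and $f$ satisfies an equation as in (c) near every point of $\partial D\setminus J$, we have proved only the upper bound (5.2).

**REFERENCES**

[1] M. AFANASJEW, M. EIERMANN, O. G. ERNST, AND S. GÜTTEL, *A generalization of the steepest descent method for matrix functions*, Electron. Trans. Numer. Anal., 28 (2008), pp. 206–222.

[2] H. AKAIKE, *On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method*, Ann. Inst. Statist. Math., 11 (1959), pp. 1–16.

[3] R. P. BOAS, *Entire Functions*, Academic Press, New York, 1954.

[4] M. J. COLBROOK, G. STEPANIANTS, AND A. TOWNSEND, *A complete resolution of Forsythe's conjecture: consequences for restarted Krylov methods and discrete dynamics*, arXiv:2609.04659, 2026.

[5] W. A. COPPEL, *Dichotomies in Stability Theory*, Lecture Notes in Math. 629, Springer, Berlin, 1978.

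[6] M. EIERMANN AND O. G. ERNST, *A restarted Krylov subspace method for the evaluation of matrix functions*, SIAM J. Numer. Anal., 44 (2006), pp. 2481–2504.

[7] V. FABER, J. LIESEN, AND P. TICHÝ, *On the Forsythe conjecture*, arXiv:2209.14579, 2022.

[8] G. E. FORSYTHE, *On the asymptotic directions of the s-dimensional optimum gradient method*, Numer. Math., 11 (1968), pp. 57–76.

[9] A. FROMMER, S. GÜTTEL, AND M. SCHWEITZER, *Convergence of restarted Krylov subspace methods for Stieltjes functions of matrices*, SIAM J. Matrix Anal. Appl., 35 (2014), pp. 1602–1624.

[10] A. FROMMER, K. LUND, AND D. B. SZYLD, *Block Krylov subspace methods for functions of matrices*, Electron. Trans. Numer. Anal., 47 (2017), pp. 100–126.

[11] A. FROMMER, K. LUND, AND D. B. SZYLD, *Block Krylov subspace methods for functions of matrices II: modified block FOM*, SIAM J. Matrix Anal. Appl., 41 (2020), pp. 804–837.

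[12] J. L. WALSH, *Interpolation and Approximation by Rational Functions in the Complex Domain*, 5th ed., AMS, Providence, RI, 1969.

[13] P. F. ZHUK, 1995 paper on the $s$-step method of steepest descent in Hilbert space, Theorem 2; cited here as reported in [4, Section 1.3], where it is reference [Zhu95].
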